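\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{The Optimal Operator-Norm Rate of Kernel Koopman Approximation with Radial Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast kernel Koopman approximation at $N$ quasi-uniform centers can converge in the operator norm of the reproducing kernel Hilbert space. We consider analytic dynamics on a compact domain in $\R^d$ and all shift-invariant kernels whose spectral density is comparable to a bounded, positive, radially nonincreasing function. For every such kernel the error is at least a constant times $N^{-1/(2d)}\sqrt{\log N}$. For every strict contraction of a convex domain into its interior, a compactly supported kernel attains this order. For maps that are not strict contractions, no kernel in the class gives convergence. We also find the exact rate for a scale of infinitely smooth kernels, along which smoother kernels converge more slowly. In particular, a recently proposed bound $O(N^{-m/d})$ can be achieved for every $m<1/2$ and for no $m\ge1/2$.
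\end{abstract}

\begin{center}
\textbf{Keywords:} Koopman operator, kernel EDMD, RKHS, operator-norm convergence, lower bounds
\end{center}

\subsection*{AMS Subject Classification (2020)}
Primary: 47B33, 46E22, 41A25. Secondary: 37M10, 41A40, 65D12.

\section{Introduction}

The Koopman operator $\cK f=f\circ\Phi$ describes a nonlinear map $\Phi$ by a linear action on observables. Kernel extended dynamic mode decomposition (kernel EDMD) \cite{WRK} compresses this operator to the span of $N$ kernel sections in a reproducing kernel Hilbert space (RKHS) $\cH$. Standard error bounds measure the error as an operator from $\cH$ to a weaker space such as $L^\infty$ \cite{Kohne,Tang}. Convergence in the operator norm of $\cH$ itself would give more, since it implies convergence of spectral projections and excludes spurious eigenvalues.

Withanachchi \cite[Theorem 4.1]{W} proposes a bound of this kind,
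\begin{equation}\label{eq:claim}
\norm{\cK-\cK_N}_{\mathcal L(\cH)}\le CN^{-m/d},\qquad m\ge1,
\end{equation}
for Sobolev kernels, smooth flows and interpolation at quasi-uniform centers. The proof uses an embedding of $H^r$ into $H^{r+m}$, which does not hold. This leaves the question of whether some other kernel yields \eqref{eq:claim}, and with what exponent.

Any such bound requires $\cK$ to be compact. Ikeda, Ishikawa and Sawano \cite{IIS} exclude compactness for a class of entire kernels. Colbrook, Moldenhauer, Philipp, Schaller and Worthmann \cite{CMPSW} characterize it through Gram matrices, and exclude it for Gaussian and suitable Sobolev spaces on unbounded domains. Tang \cite{Tang} estimates the essential spectral radius on spaces of Sobolev type. In the positive direction, J\'ez\'equel \cite{J} makes transfer operators of expanding circle maps compact by using rapidly growing Fourier weights. His singular value bounds suggest that a sufficiently smooth non-analytic kernel might give \eqref{eq:claim} for every $m$.

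We show that the boundary of the domain prevents this. A boundary obstruction is known for surface splines from the work of Johnson \cite{Johnson}, and superconvergence and saturation for kernels of fixed finite smoothness are studied in \cite{KSW,Wenzel}. Here the kernel is free to be infinitely smooth, and we need the exact dependence of the boundary error on its smoothness.

Our results concern analytic embeddings $\Phi$ and the admissible kernels of Definition~\ref{def:adm}.
\begin{itemize}
\item \textbf{A lower bound for all admissible kernels.} At quasi-uniform centers, every approximation of $\cK$ with range in the span of the kernel sections has error at least $cN^{-1/(2d)}\sqrt{\log N}$ (Theorem~\ref{thm:lower}). The centers may lie on the boundary.
\item \textbf{A kernel that attains it.} If the domain is convex, is mapped into its interior, and $\max\norm{D\Phi}<1$, then kernel EDMD with a suitable compactly supported kernel has error of exactly this order (Corollary~\ref{cor:optimal}). If $\max\norm{D\Phi}\ge1$, no admissible kernel gives convergence (Proposition~\ref{prop:contraction}).
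\item \textbf{Exact rates for smoother kernels.} If the kernel has effective Sobolev order $s(r)$ at frequency $r$, in the sense of Definition~\ref{def:profile}, the error has order $\sqrt{h\,s(1/h)}$, where $h$ is the fill distance (Theorem~\ref{thm:exact}).
\end{itemize}

Section~\ref{sec:prelim} fixes the setting and collects classical tools. Section~\ref{sec:main} proves the lower bound, and Section~\ref{sec:upper} proves the upper bound and its spectral consequence. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} lists the cases that remain open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Domains, Maps and Centers}

The domain $\Omega\subset\R^d$ is the closure of a nonempty bounded open set. The map $\Phi:\Omega\to\Omega$ is an \emph{analytic embedding}, that is, the restriction of a real-analytic diffeomorphism between open neighborhoods of $\Omega$ and $\Phi(\Omega)$. The time-$t$ map of an analytic flow that leaves $\Omega$ forward invariant is an example. We put $L=\max_\Omega\norm{D\Phi}$, using the Euclidean operator norm.

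For a set $X\subset\Omega$ of $N\ge2$ centers, let
\[
h_X=\max_{x\in\Omega}\dist(x,X),\qquad q_X=\min\{|x-y|:x,y\in X,\ x\ne y\}.
\]
A family of such sets is \emph{quasi-uniform} if $h_X/q_X$ is bounded. Comparison of volumes then gives $h_X\asymp q_X\asymp N^{-1/d}$. Constants $c,C>0$ may depend on $\Omega$, $\Phi$, the kernel and fixed auxiliary parameters, but not on $X$. In statements about quasi-uniform families they may also depend on the bound for $h_X/q_X$.

We normalize the Fourier transform by $f(x)=\int\hat f(\xi)e^{ix\cdot\xi}d\xi$. For a compactly supported distribution $\mu$ we write $\tilde\mu(\xi)=\mu(x\mapsto e^{ix\cdot\xi})$.

\subsection{Admissible Kernels and Their Native Spaces}

\begin{definition}[Admissible Kernel]\label{def:adm}
The kernel $k(x,y)=\int e^{i(x-y)\cdot\xi}\rho(\xi)\,d\xi$ is \emph{admissible} if $\rho$ is even and integrable, and
\[
\kappa^{-1}e^{-2\omega(|\xi|)}\le\rho(\xi)\le\kappa\,e^{-2\omega(|\xi|)}
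\]
for some $\kappa\ge1$ and some nondecreasing $\omega:[0,\infty)\to[0,\infty)$.
\end{definition}

No regularity of $\omega$ is assumed. The class contains the Mat\'ern kernels, the Wendland kernels of Sobolev type, the Gaussians and the integrable inverse multiquadrics.

The native space $\cN$ on $\R^d$ has norm $\norm f_\cN^2=\int|\hat f|^2/\rho$. The RKHS $\cH$ on $\Omega$ consists of the restrictions of these functions, with the quotient norm. We use complex scalars. Passing to real scalars, or to the operator-valued kernel $kI_d$, changes none of the operator norms below.

A finite measure $\mu$ on $\Omega$ defines a functional on $\cH$ of norm
\begin{equation}\label{eq:dual}
\norm\mu_*=\Big(\int|\tilde\mu|^2\rho\Big)^{1/2}.
\end{equation}
If $\int|\xi|^{2n}\rho<\infty$, then $\cN\subset C^n$, and \eqref{eq:dual} also holds for linear combinations of derivatives of order at most $n$ at points of $\Omega$. These derivatives do not depend on the extension, because $\Omega$ is the closure of its interior.

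\subsection{Kernel Koopman Approximation}

If $\cK\cH\subset\cH$, then $\cK$ is bounded by the closed graph theorem. Let $P_X$ be the orthogonal projection onto $V_X=\operatorname{span}\{k(\cdot,x):x\in X\}$. It is the kernel interpolation operator, and $V_X^\perp$ consists of the functions that vanish on $X$. The two approximations in \cite[Section 4]{W} are $P_X\cK$ and the kernel EDMD operator
\[
\cK_X=P_X\cK P_X .
\]
We take them at a fixed time, and on a compact domain so that the fill distance is finite. The least error of any operator with range in $V_X$ is
\[
\eps(X)=\norm{(I-P_X)\cK},
\]
and we have
\begin{equation}\label{eq:split}
\eps(X)\le\norm{\cK-\cK_X}\le\eps(X)+\norm{\cK(I-P_X)}.
\end{equation}

\subsection{Classical Tools}

We quote two results.

\smallskip\noindent
\textbf{Levinson--Beurling theorem} \cite[Chapter VII]{Koosis}. Let $\mu$ be a finite complex measure on $\R$ with $\int_1^\infty r^{-2}\log|\mu|(\{|t|\ge r\})\,dr=-\infty$. If its Fourier transform vanishes on an interval, then $\mu=0$.

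\smallskip\noindent
\textbf{Madych--Nelson lemma} \cite[Lemma 1]{MN}. There is an integer $a_d$ with the following property. If a cube $Q\subset\R^d$ is divided into $(a_dn)^d$ congruent subcubes, and $Y$ consists of one point from each, then $\max_Q|p|\le e^{2da_dn}\max_Y|p|$ for all polynomials $p$ of degree less than $n$.

\smallskip
The next two lemmas are forms of Ingham's inequalities \cite{Ingham} and of the standard construction of cutoff functions \cite[Section 1.3]{Hormander}. We include the proofs.

\begin{lemma}[Doubling for Separated Frequencies]\label{lem:ingham}
There is $C_d\ge1$ such that, for every measure $\mu$ on $X$, every $R\ge C_d/q_X$ and every $t\ge1$,
\[
\int_{|\xi|\le tR}|\tilde\mu|^2\le C_d\,t^d\int_{|\xi|\le R}|\tilde\mu|^2 .
\]
\end{lemma}

\begin{proof}
Write $\mu=\sum c_x\delta_x$. If $\psi$ is the Fourier transform of a smooth function supported in $\{|x|<C_d\}$, the cross terms vanish and
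\[
\int\psi(\xi/r)|\tilde\mu|^2d\xi=r^d\Big(\int\psi\Big)\sum|c_x|^2\qquad(r\ge C_d/q_X).
\]
Apply this with $r=tR$ and a fixed $\psi\ge1_{\{|\xi|\le1\}}$. Then apply it with $r=R$ and $\psi=(1-|\xi|^2)|\tilde\beta|^2$, where $\beta\in C_c^\infty$ satisfies $\norm{\nabla\beta}_2<\norm\beta_2$. This second function has positive integral and is at most $C1_{\{|\xi|\le1\}}$. The claim follows for $C_d$ large.
\end{proof}

\begin{lemma}[Bump Functions]\label{lem:bump}
Let $\sigma$ be nondecreasing and unbounded, zero on $(0,R)$ and at least $1$ on $[R,\infty)$, with $J=\int_0^\infty\sigma(t)t^{-2}dt<\infty$. Put $\Sigma(r)=\int_0^r\sigma(t)\,dt/t$. There is a smooth even probability density $\varphi$, supported in $\{|x|\le2dJ\}$, with $|\tilde\varphi(\xi)|\le e^{-\Sigma(|\xi|)}$. If $\chi=1_U*\varphi$ with $U$ bounded and open, and $g$ is analytic near $\supp\chi$, then $|\widehat{\chi g}(\xi)|=O(e^{-\Sigma(|\xi|)})$.
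\end{lemma}

\begin{proof}
Let $r_j=\inf\{t:\lceil\sigma(t)\rceil\ge j\}$ for $j\ge1$. Then $\sum1/r_j=\int\lceil\sigma\rceil t^{-2}dt\le2J$, and $j/r_j\to0$ by monotonicity. Let $\varphi$ be the convolution of the uniform densities on the cubes $[-\sqrt d/r_j,\sqrt d/r_j]^d$. It has the stated support. Putting one derivative on each of the first $n$ factors gives $\norm{\partial_i^n\varphi}_1\le M_n:=\prod_{j\le n}(r_j/\sqrt d)$. Integration by parts in the direction of the largest coordinate of $\xi$ yields
\[
|\tilde\varphi(\xi)|\le\inf_n\prod_{j\le n}\frac{r_j}{|\xi|}=\exp\Big(-\int_0^{|\xi|}\lceil\sigma(t)\rceil\frac{dt}t\Big)\le e^{-\Sigma(|\xi|)}.
\]
On $\supp\chi$ we have $|\partial_i^lg|\le C^{l+1}l!$. By Leibniz's rule and $j/r_j\to0$,
\[
|\partial_i^n(\chi g)|\le CM_n\sum_{l=0}^n\ \prod_{j=n-l+1}^n\frac{C\sqrt d\,j}{r_j}\le C'M_n .
\]
The same integration by parts now applies to $\chi g$.
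\end{proof}

\begin{corollary}[Cutoffs]\label{cor:cutoff}
Let $Z\subset\R^d$ be compact.
\begin{enumerate}
\item[(a)] If $\int_1^\infty\omega(r)r^{-2}dr<\infty$, every function analytic near $Z$ agrees on $Z$ with an element of $\cN$.
\item[(b)] If $0<\vartheta<1$, there is $\chi$ with $0\le\chi\le1$, equal to $1$ on $Z$ and supported in any prescribed neighborhood of $Z$, such that $\hat\chi$ and all $\widehat{x_i\chi}$ are $O(e^{-|\xi|^\vartheta})$.
\end{enumerate}
\end{corollary}

\begin{proof}
On $[R,\infty)$ take $\sigma(t)=\omega(et)+d\log(et)$ for (a) and $\sigma(t)=t^\vartheta$ for (b). The support of $\varphi$ shrinks to $0$ as $R\to\infty$. In case (a), $\Sigma(r)\ge\sigma(r/e)=\omega(r)+d\log r$ for $r\ge eR$, so $\chi g\in\cN$.
\end{proof}

\section{Main Results}\label{sec:main}

Throughout this section $k$ is admissible and $\cK\cH\subset\cH$.

\subsection{Quasi-Analytic Kernels}

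We first treat the smoothest kernels. The following statement extends the non-compactness theorem of \cite{IIS} from entire kernels to all admissible quasi-analytic ones. Its last step, letting a kernel section escape to infinity, is also used there.

\begin{proposition}[No Convergence in the Quasi-Analytic Case]\label{prop:qa}
If $\int_1^\infty\omega(r)r^{-2}dr=\infty$, then $\norm{\cK-F}\ge1$ for every compact operator $F$ on $\cH$.
\end{proposition}

\begin{proof}
Let $\mathcal Q$ be the vector space of functions with $\hat f\in L^1\cap L^2$ and $\norm{\hat f\,1_{\{|\xi|\ge r\}}}_2=O(e^{-\omega(r/2)})$. It contains $\cN$. By Young's inequality it also contains the product of any two elements of $\cN$.

Suppose that $f\in\mathcal Q$ vanishes on $\Omega$. If $\beta\in C_c^\infty$ has small support, then $f*\beta$ vanishes on a ball, and $\int_{|\xi|\ge r}|\widehat{f*\beta}|=O(e^{-\omega(r/2)})$ by Cauchy--Schwarz. The Levinson--Beurling theorem, applied on each line through the center of the ball, gives $f*\beta=0$. Hence $f=0$.

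Restriction therefore identifies $\cN$ isometrically with $\cH$, and we may regard $\cK$ as an operator on $\cN$. Let $f,g\in\cN$ have compactly supported Fourier transforms, so that $fg\in\cN$. The identities $\cK(fg)=\cK f\cdot\cK g$ and $\cK\bar f=\overline{\cK f}$ hold on $\Omega$, and hence on $\R^d$.

Fix $x\in\R^d$ and write $(\cK f)(x)=\int\hat fw$ with $w\in L^2(\rho)$. The first identity gives $w(\xi+\eta)=w(\xi)w(\eta)$ almost everywhere. Since $w$ is locally integrable, either $w=0$ or $w=e^{iz\cdot\xi}$ with $z\in\mathbb C^d$. By the second identity $z$ is real. Thus, with $k_x=k(\cdot,x)$, the number $\norm{\cK^*k_x}^2=\int|w|^2\rho$ equals $0$ or $k(0,0)$. It is continuous in $x$ and is nonzero on $\Omega$, so $\norm{\cK^*k_x}=\norm{k_x}$ for all $x\in\R^d$. As $|x|\to\infty$, $k_x\to0$ weakly by the Riemann--Lebesgue lemma. Hence $\norm{F^*k_x}\to0$, which proves the claim.
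\end{proof}

\subsection{Low-Rank Approximation Forces Smoothness}

\begin{lemma}[Inverse Estimate]\label{lem:inverse}
Suppose that $\int_1^\infty\omega(r)r^{-2}dr<\infty$. There are $\Lambda\ge2$ and $C_1$ such that, for every $N\ge1$ and every operator $F$ of rank at most $N$,
\[
e^{\omega(r)-\omega(\Lambda r)}\le C_1\norm{\cK-F}\qquad\text{for all }r\ge N^{1/d}.
\]
\end{lemma}

\begin{proof}
Fix a cube $Q\subset\Omega$, put $D=\max_Q|x|$, and let $n=\lceil(e^2D+1)r\rceil$. Consider the span of the Dirichlet eigenfunctions of $Q$ (products of sines) with all indices at most $3n$, extended by zero. Its dimension is $(3n)^d>n^d+N$. It therefore contains a function $\nu$ with $\norm\nu_2=1$ such that the measure $\nu\,dx$ annihilates both the range of $F$ and the polynomials of degree less than $n$. Moreover $\norm{\nabla\nu}_2\le Cr$.

For $|\xi|\le r$, Taylor's formula gives $|\tilde\nu(\xi)|\le C(Dr)^n/n!\le Ce^{-r}$. Also $\omega(r)/r\le\int_r^\infty\omega(t)t^{-2}dt\to0$. By \eqref{eq:dual} and Plancherel's theorem,
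\[
\norm\nu_*\le C(e^{-r}+e^{-\omega(r)})\le Ce^{-\omega(r)}.
\]
The functional $\nu\circ\cK$ has density $\nu_1=(\nu/|\det D\Phi|)\circ\Phi^{-1}$, which satisfies $\norm{\nu_1}_2\ge c$ and $\norm{\nabla\nu_1}_2\le Cr$. For a large fixed $\Lambda$, at least half of $\int|\tilde\nu_1|^2$ therefore comes from $|\xi|\le\Lambda r$. Since $\nu\circ F=0$,
\[
ce^{-\omega(\Lambda r)}\le\norm{\nu_1}_*=\norm{\nu\circ(\cK-F)}_*\le C\norm{\cK-F}\,e^{-\omega(r)}.\qedhere
\]
\end{proof}

For a Sobolev kernel the left side of the lemma is bounded below, so no sequence of finite-rank operators converges to $\cK$.

\subsection{Smoothness Forces a Boundary Error}

The next lemma is the central step. It concerns the single observable
\[
E(x)=e^{x_1}.
\]

\begin{lemma}[Interpolation of an Exponential]\label{lem:boundary}
Suppose that $E\in\cH$. Let $\Lambda\ge2$, let $R\ge C_d/q_X$, and let $n\ge1$ be an integer with
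\[
\omega(\Lambda r)-\omega(r)\ge(n+d)\log\Lambda\qquad\text{for all }r\ge R.
\]
Then
\[
\frac{\norm{E-P_XE}^2}{\norm E^2}\ \ge\ \frac{n}{n+\Lambda^2R}-3C_d\kappa^2\Lambda^{d-2n}.
\]
\end{lemma}

\begin{proof}
The functional $\mu=\ip{\cdot}{P_XE}/\norm{P_XE}$ is a measure on $X$, with $\norm\mu_*=1$ and $\mu(E)=\norm{P_XE}$. We construct a functional of almost the same norm that is larger on $E$.

\emph{A Bernstein inequality.} By \eqref{eq:dual}, $\int_{|\xi|\le R}|\tilde\mu|^2\le\kappa e^{2\omega(R)}$. On the shell $\Lambda^jR<|\xi|\le\Lambda^{j+1}R$, $j\ge0$, the hypothesis gives $\rho\le\kappa e^{-2\omega(R)}\Lambda^{-2j(n+d)}$. By Lemma~\ref{lem:ingham},
\[
\int\Big(\frac{|\xi|}R\Big)^{2n}|\tilde\mu|^2\rho
\le1+C_d\kappa^2\sum_{j\ge0}\Lambda^{(2n+d)(j+1)-2j(n+d)}
\le3C_d\kappa^2\Lambda^{2n+d}.
\]
The same bound on $\rho$ shows that $\int|\xi|^{2n}\rho<\infty$. With $S=\Lambda^2R$ we obtain
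\begin{equation}\label{eq:bernstein}
\int(|\xi|/S)^{2n}|\tilde\mu|^2\rho\le\eta:=3C_d\kappa^2\Lambda^{d-2n}.
\end{equation}

\emph{The filter.} Consider the Butterworth polynomial \cite{Butterworth}
\[
B(z)=\prod_{j=1}^n(z+e^{i\alpha_j}),\qquad\alpha_j=\frac{\pi(2j-1-n)}{2n}\in\Big(-\frac\pi2,\frac\pi2\Big).
\]
Its coefficients are real, and the numbers $-e^{2i\alpha_j}$ are the $n$th roots of $-1$. Hence, for real $t$,
\[
|B(it)|^2=B(it)B(-it)=\prod_j(t^2+e^{2i\alpha_j})=1+t^{2n}.
\]
All $\cos\alpha_j$ are positive, and their sum is $1/\sin(\pi/2n)\ge n/2$. Hence, for $t\ge0$,
\[
B(t)^2=\prod_j(1+2t\cos\alpha_j+t^2)\ge1+nt .
\]

\emph{Comparison.} Define $\nu(f)=\mu\big(B(\partial_1/S)f\big)$. This is a combination of derivatives at points of $X$, so it is a functional on $\cH$. We have $\tilde\nu(\xi)=B(i\xi_1/S)\tilde\mu(\xi)$, and \eqref{eq:bernstein} gives $\norm\nu_*^2\le1+\eta$. Since $\partial_1E=E$, we have $\nu(E)=B(1/S)\norm{P_XE}$. Therefore
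\[
(1+n/S)\norm{P_XE}^2\le|\nu(E)|^2\le(1+\eta)\norm E^2 .
\]
The claim follows from $\norm{E-P_XE}^2=\norm E^2-\norm{P_XE}^2$.
\end{proof}

\subsection{The Lower Bound}

\begin{theorem}[Lower Bound for All Admissible Kernels]\label{thm:lower}
Let $\Phi:\Omega\to\Omega$ be an analytic embedding, and let $k$ be an admissible kernel with $\cK\cH\subset\cH$. There is $c>0$ such that every set of centers with $q_X\le1/2$ satisfies
\[
\eps(X)\ge c\sqrt{q_X\log(1/q_X)} .
\]
In particular, for quasi-uniform centers and large $N$, every operator $F$ with range in $V_X$ satisfies
\[
\norm{\cK-F}\ge cN^{-1/(2d)}\sqrt{\log N}.
\]
\end{theorem}

\begin{proof}
Write $q=q_X$ and $\eps=\eps(X)$. Since $q\log(1/q)\le1$, we may assume that $\eps\le\eps_0$ for a small constant $\eps_0<1$. By Proposition~\ref{prop:qa}, $\int_1^\infty\omega(r)r^{-2}dr<\infty$. Corollary~\ref{cor:cutoff}(a), applied to $E\circ\Phi^{-1}$ on $\Phi(\Omega)$, gives $f_0\in\cH$ with $\cK f_0=E$. Thus $E\in\cH$ and
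\begin{equation}\label{eq:E}
\norm{E-P_XE}\le\eps(X)\norm{f_0}.
\end{equation}

Take $R=C/q$, with $C\ge C_d$ so large that $R\ge N^{1/d}$. Lemma~\ref{lem:inverse} with $F=P_X\cK$ shows that $\eps>0$ and that
\[
\omega(\Lambda r)-\omega(r)\ge\log\frac1{C_1\eps}\qquad(r\ge R).
\]
Let $n$ be the largest integer with $\Lambda^{n+d}\le1/(C_1\eps)$. Then $\Lambda^{-n}\le C\eps$, and for small $\eps_0$ we have $n\ge c\log(1/\eps)\ge1$. Lemma~\ref{lem:boundary} and \eqref{eq:E} give
\[
\frac n{n+\Lambda^2R}\le C\eps^2 .
\]
For small $\eps_0$ the right side is at most $1/2$, so $n\le\Lambda^2R$. It follows that
\begin{equation}\label{eq:self}
\eps^2\ge c\,q\log(1/\eps).
\end{equation}
If $\eps\le q^{1/4}$, this proves the theorem. Otherwise $\eps^2>q^{1/2}\ge q\log(1/q)$.
\end{proof}

\subsection*{Novelty and Interpretation}

Inequality \eqref{eq:self} expresses a conflict between two requirements. To reach accuracy $\eps$ with rank $N$, the kernel must behave like a Sobolev kernel of order $n\gtrsim\log(1/\eps)$ above the sampling frequency. But a kernel of order $n$ loses a fraction of order $nq$ of the squared norm of $E$, as if the domain had been shortened by $n$ mesh widths. The operator $B(\partial_1/S)$ detects this loss. It acts approximately as a translation by a distance of order $nq$, and yet it does not move supports. This is why no gap between the centers and the boundary is needed. Bernstein inequalities of fixed order above the native space appear in \cite{HR}. In \eqref{eq:bernstein} the order must be allowed to grow with $N$.

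\subsection{Necessity of Contraction}

The next proof uses the action of $\cK$ on jets, an idea taken from \cite{IIS}.

\begin{proposition}[Compactness Requires a Strict Contraction]\label{prop:contraction}
If $\cK$ is compact on $\cH$, then $L<1$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:qa} and Lemma~\ref{lem:inverse}, $\omega(\Lambda r)-\omega(r)\to\infty$. So all moments of $\rho$ are finite. Let $\tau_n>0$ be the distance in $L^2(e^{-2\omega(|\xi|)}d\xi)$ from $\xi_1^n$ to the polynomials of degree less than $n$. Let $J_n(x)$ be the span of the functionals $f\mapsto\partial^\alpha f(x)$ with $|\alpha|<n$. By \eqref{eq:dual} and rotation invariance of the weight, for any $x\in\Omega$ and any unit vector $v$, the distance from $f\mapsto\partial_v^nf(x)$ to $J_n(x)$ lies between $\kappa^{-1/2}\tau_n$ and $\kappa^{1/2}\tau_n$.

Choose $x$ and unit vectors $v,v'$ with $D\Phi(x)v=Lv'$. Let $\pi_n$ be the normalized component of $f\mapsto\partial_v^nf(x)$ orthogonal to $J_n(x)$. The $\pi_n$ are orthonormal. By the chain rule, composition with $\cK$ maps $J_n(x)$ into $J_n(\Phi(x))$, and $\partial_v^n(\cK f)(x)=L^n\partial_{v'}^nf(\Phi(x))$ modulo $J_n(\Phi(x))$. Hence $\norm{\pi_n\circ\cK}_*\ge L^n/\kappa$. By compactness the left side tends to zero.
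\end{proof}

\section{Optimal Kernel Koopman Operator Approximation}\label{sec:upper}

\subsection{Kernels with a Prescribed Smoothness Profile}

\begin{definition}[Smoothness Profile]\label{def:profile}
A \emph{profile with constant $A>0$} is a nondecreasing function $s:[1,\infty)\to[1,\infty)$ such that $s(r)\ge A\log r$ for large $r$ and, for some $\theta\in(0,1)$,
\[
s(tr)\le Ct^\theta s(r)\qquad(t,r\ge1).
\]
A kernel \emph{has profile $s$} if $\rho$ is a nonincreasing function of $|\xi|$ and the kernel is admissible with
\[
\omega(r)=\int_1^{\max(r,1)}s(t)\,\frac{dt}t .
\]
\end{definition}

Fix a profile, and fix $\vartheta\in(\theta,1)$. The growth condition on $s$ gives
\begin{equation}\label{eq:holder}
|\omega(r)-\omega(r')|\le C|r-r'|^\theta,\qquad\int_R^\infty\frac{s(t)}{t^2}\,dt\le C\,\frac{s(R)}R\quad(R\ge1).
\end{equation}

\begin{lemma}[Compactly Supported Kernels]\label{lem:kernel}
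Every profile is the profile of a compactly supported radial kernel.
\end{lemma}

\begin{proof}
Take $\varphi$ from Lemma~\ref{lem:bump} in dimension one, with $\sigma(t)=t^\vartheta$ for $t\ge1$. The function $\Psi(r)=\int_r^\infty t\,\tilde\varphi(t)^2dt$ extends to an even entire function of exponential type. On $[0,\infty)$ it is positive, nonincreasing and $O(e^{-r^\vartheta})$. So $\psi(\xi)=\Psi(|\xi|)$ is entire of exponential type on $\mathbb C^d$, and its Fourier transform has compact support by the Paley--Wiener theorem. Put $\rho=e^{-2\omega(|\cdot|)}*\psi$. Its Fourier transform has compact support too. As a convolution of radially nonincreasing functions, $\rho$ is radially nonincreasing. Finally $\rho\asymp e^{-2\omega(|\cdot|)}$ by \eqref{eq:holder}, because $\vartheta>\theta$.
\end{proof}

For the rest of this section, $\Omega$ is convex, $L<1$, and $k$ has a profile whose constant satisfies
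\begin{equation}\label{eq:A}
A\log(1/L)>d+1 .
\end{equation}
Fix $\gamma$ with $d+1<\gamma<A\log(1/L)$, and put
\[
W(\xi)=(1+|\xi|)^{d/2-\gamma}e^{\omega(|\xi|)}.
\]

\subsection{Smoothing and Sampling Estimates}

A contraction lowers frequencies by a fixed factor, and for these kernels this gains derivatives. The mechanism is the one used on the circle in \cite{J}.

\begin{lemma}[Smoothing]\label{lem:smoothing}
For every $f\in\cN$ there is $g\in\cN$ with $g=f\circ\Phi$ on $\Omega$ and
\[
\norm g_\cN\le C\int|\hat f|\,W,\qquad
\norm g_\cN+\sum_i\big(\norm{\partial_ig}_\cN+\norm{x_i\partial_ig}_\cN\big)\le C\norm f_\cN .
\]
In particular $\cK\cH\subset\cH$.
\end{lemma}

\begin{proof}
Let $\ell=e^{-\gamma/A}\in(L,1)$, and choose $\ell'\in(L,\ell)$. From $s(r)\ge A\log r$ we get
\begin{equation}\label{eq:gain}
\omega(r)-\omega(\ell r)\ge\gamma\log(1+r)-C .
\end{equation}
For some $t_0>0$, $\Phi$ is holomorphic with $\norm{D\Phi}\le\ell'$ on the complex $2t_0$-neighborhood of $\Omega$. Take $\chi$ from Corollary~\ref{cor:cutoff}(b), equal to $1$ on $\Omega$ and supported in its open $t_0$-neighborhood. Put $g=\chi\cdot(f\circ\Phi)$.

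Let $\chi_0$ be $\chi$ or one of the functions $x_i\chi$, and let $g_\xi=\chi_0e^{i\xi\cdot\Phi}$. Let $v$ be a real unit vector. The decay of $\hat\chi_0$ gives $|\partial_v^j\chi_0|\le C(Cj^{1/\vartheta})^j$. For $x\in\supp\chi$ and complex $|z|\le t_0$ we have $|e^{i\xi\cdot\Phi(x+zv)}|\le e^{\ell'|\xi||z|}$. Cauchy's estimate on the circle of radius $j/(\ell'|\xi|+j/t_0)$ gives
\[
|\partial_v^je^{i\xi\cdot\Phi(x)}|\le e\sqrt j\,(\ell'|\xi|+j/t_0)^j\qquad(j\ge1).
\]
By Leibniz's rule, $|\partial_v^ng_\xi|\le C\sqrt n\,(\ell'|\xi|+Cn^{1/\vartheta})^n$ for $n\ge1$.

We always have $|\hat g_\xi(\eta)|\le C$. If $|\eta|$ is large and $|\eta|\ge\ell|\xi|$, integrate by parts $n=\lfloor c|\eta|^\vartheta\rfloor$ times in the direction of $\eta$, with $c$ small. This gives
\[
|\hat g_\xi(\eta)|\le C\sqrt n\,\big(\ell'/\ell+Cn^{1/\vartheta}/|\eta|\big)^n\le Ce^{-c'|\eta|^\vartheta}.
\]
Using $\omega(r)=O(r^\theta)$ and then \eqref{eq:gain}, we obtain for $j=0,1$
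\[
\Big(\int(1+|\eta|)^{2j}\frac{|\hat g_\xi(\eta)|^2}{\rho(\eta)}\,d\eta\Big)^{1/2}
\le C(1+|\xi|)^{j+d/2}e^{\omega(\ell|\xi|)}\le C(1+|\xi|)^jW(\xi).
\]
Now apply Minkowski's inequality to $\chi_0\cdot(f\circ\Phi)=\int\hat f(\xi)g_\xi\,d\xi$. The case $j=0$ gives the first estimate. Since $\gamma>d+1$, Cauchy--Schwarz gives $\int|\hat f|(1+|\xi|)W\le C\norm f_\cN$. The second estimate then follows from the case $j=1$ and the identity $x_i\partial_ig=\partial_i(x_ig)-g$.
\end{proof}

\begin{lemma}[Functions That Vanish at the Centers]\label{lem:zeros}
There are $b\in(0,1)$ and $C$ with the following property. If $h_X$ is small, $R=b/h_X$, and $u\in\cN$ vanishes on $X$, then
\[
|u(x)|\le CR^{-d}e^{-\omega(R)}\norm u_\cN\qquad\text{for all }x\in\Omega\text{ with }\dist(x,\partial\Omega)\ge Cs(R)/R .
\]
\end{lemma}

\begin{proof}
Let $h=h_X$ and $n=\lfloor s(R)\rfloor-d$. The cube of side $3a_dnh$ centered at $x$ lies in $\Omega$, and each of its $(a_dn)^d$ subcubes of side $3h$ has a point of $X$ in its interior. Apply the Madych--Nelson lemma to the Taylor polynomial of $u$ at $x$ of degree $n-1$. At points of $X$ this polynomial equals minus the Taylor remainder. Hence
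\[
|u(x)|\le e^{2da_dn}\frac{(3\sqrt d\,a_dnh)^n}{n!}\int|\xi|^n|\hat u|
\le C(C_2h)^n\norm u_\cN\,\sup_{r\ge1}r^{n+d}e^{-\omega(r)},
\]
where $C_2\ge1$ depends only on $d$, and the last step uses Cauchy--Schwarz.

Since $s$ is nondecreasing, $\omega(r)\ge\omega(R)+s(R)\log(r/R)$ for all $r\ge1$. As $n+d\le s(R)<n+d+1$, the supremum is at most $R^{n+d+1}e^{-\omega(R)}$. Choose $b$ so that $C_2b=e^{-(2d+1)/A}$. Then $(C_2hR)^n\le CR^{-2d-1}$, because $n\ge A\log R-d-1$.
\end{proof}

\subsection{The Exact Rate}

The upper bound rests on a variational comparison with dilations. It is a version of the difference-quotient argument of Savar\'e \cite{Savare}, which gains half a derivative in boundary value problems.

\begin{theorem}[Exact Operator-Norm Rate]\label{thm:exact}
Let $\Omega$ be convex, let $\Phi$ be an analytic embedding with $L<1$, and let $k$ have a profile $s$ satisfying \eqref{eq:A}. Then $\cK$ is compact on $\cH$, and for small $h_X$
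\[
c\sqrt{q_X\,s(1/q_X)}\le\eps(X)\le C\sqrt{h_X\,s(1/h_X)} .
\]
If moreover $\Phi(\Omega)$ lies in the interior of $\Omega$, then $\norm{\cK(I-P_X)}\le Ch_X^{\gamma-d}$. In that case, for quasi-uniform centers,
\[
\norm{\cK-\cK_X}\asymp\sqrt{h_X\,s(1/h_X)} .
\]
\end{theorem}

\begin{proof}
\emph{Lower bound.} Since $\Omega$ is connected, $q_X\le2h_X$ is small. Take $R=C_d/q_X$, $n=\lfloor s(R)\rfloor-d$ and $\Lambda=\max(2,e^{1/A})$. As $\omega(r)=O(r^\theta)$, we have $E\in\cH$ and \eqref{eq:E} as before. Lemma~\ref{lem:boundary} applies because $s$ is nondecreasing. Here $n=O(R^\theta)$ and $\Lambda^{-2n}=O(R^{-2})$, so
\begin{equation}\label{eq:Elower}
\norm{E-P_XE}^2\ge c\,s(R)/R\ge c\,q_X\,s(1/q_X).
\end{equation}
Together with \eqref{eq:E}, this is the lower bound.

\emph{Dilations.} Choose the origin so that $\Omega$ contains a ball $\{|y|\le r_0\}$. For $y$ in this ball and $0\le t\le1$, define
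\[
T_{t,y}u(x)=u\big(e^{-t}x+(1-e^{-t})y\big).
\]
Since $\rho$ is radially nonincreasing,
\[
\norm{T_{t,y}u}_\cN^2=e^{dt}\int\frac{|\hat u(\xi)|^2}{\rho(e^{-t}\xi)}\,d\xi\le e^{dt}\norm u_\cN^2 .
\]
By convexity $T_{t,y}$ also acts on $\cH$, with the same bound.

Let $f\in\cH$ with $\norm f\le1$, and put $G=\cK f$. Let $g$ be the extension of $G$ that Lemma~\ref{lem:smoothing} assigns to the minimal extension of $f$. The identity
\[
T_{t,y}g-g=-\int_0^tT_{\tau,y}\big((x-y)\cdot\nabla g\big)\,d\tau
\]
gives $\norm{T_{t,y}G-G}\le Ct$. For the adjoint in $\cH$ we deduce that
\[
\norm{T_{t,y}^*G-G}^2=\norm{T_{t,y}^*G}^2-\norm G^2+2\operatorname{Re}\ip G{G-T_{t,y}G}\le Ct .
\]
Thus
\begin{equation}\label{eq:half}
|\ip{u-T_{t,y}u}G|\le C\sqrt t\,\norm u\qquad(u\in\cH).
\end{equation}

\emph{Upper bound.} From now on $R=b/h_X$, as in Lemma~\ref{lem:zeros}. Let $u\in V_X^\perp$ with $\norm u\le1$, identified with its minimal extension. Put $\delta=C_3s(R)/R$ with $C_3$ large, and $\Omega_\delta=\{x\in\Omega:\dist(x,\partial\Omega)\ge\delta\}$. Then $|u|\le CR^{-d}e^{-\omega(R)}$ on $\Omega_\delta$. By Lemma~\ref{lem:bump} with $\sigma=s1_{[R,\infty)}$, and by \eqref{eq:holder}, there is an even probability density $\varphi$ supported in $\{|z|\le\delta\}$ with
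\[
|\tilde\varphi(\xi)|\le e^{\omega(R)-\omega(|\xi|)}\qquad\text{for all }\xi .
\]
Define $t$ by $(1-e^{-t})r_0=2\delta$, so that $t\le C\delta$. Let $\bar u$ be the average of $T_{t,y}u$ over $y=z/(1-e^{-t})$, where $z$ has density $\varphi$. That is,
\[
\bar u(x)=\int u(e^{-t}x+z)\varphi(z)\,dz .
\]
By convexity, $e^{-t}\Omega+\{|z|\le2\delta\}\subset\Omega$. For $x\in\Omega$ the integral therefore involves only values of $u$ on $\Omega_\delta$. So $\bar u=T_{t,0}\big((u1_{\Omega_\delta})*\varphi\big)$ on $\Omega$, and
\[
\norm{\bar u}\le C\norm{(u1_{\Omega_\delta})*\varphi}_\cN\le Ce^{\omega(R)}\norm u_{L^2(\Omega_\delta)}\le CR^{-d}.
\]
Averaging \eqref{eq:half}, we obtain
\[
|\ip u{\cK f}|\le C\sqrt\delta+CR^{-d}\le C\sqrt{h_X\,s(1/h_X)} .
\]
The supremum of the left side over $u$ and $f$ is $\eps(X)$. The bound tends to zero with $h_X$, so $\cK$ is compact.

\emph{The second projection.} Suppose that $\Phi(\Omega)$ lies in the interior of $\Omega$. Take $\chi$ from Corollary~\ref{cor:cutoff}(b), equal to $1$ on $\Phi(\Omega)$ and supported in that interior. With $u$ as above, put $w=\chi u$, so that $\cK u=\cK w$. Young's inequality and \eqref{eq:holder} give $\norm w_\cN\le C$. For small $h_X$ we have $\supp\chi\subset\Omega_\delta$, and hence $|\hat w|\le CR^{-d}e^{-\omega(R)}$.

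Since $s(r)\to\infty$, the weight $W$ eventually increases to infinity with $|\xi|$. So $W\le CR^{d/2-\gamma}e^{\omega(R)}$ on $\{|\xi|\le R\}$. Splitting the integral in Lemma~\ref{lem:smoothing} at $|\xi|=R$, we find
\[
\norm{\cK u}\le C\int|\hat w|W\le CR^{d/2-\gamma}+C\Big(\int_{|\xi|>R}|\xi|^{d-2\gamma}d\xi\Big)^{1/2}\le CR^{d-\gamma}.
\]
This bounds $\norm{\cK(I-P_X)}$. Since $\gamma-d>1$, the last assertion follows from \eqref{eq:split}.
\end{proof}

\begin{corollary}[The Optimal Rate]\label{cor:optimal}
Let $\Omega$ be convex, and let $\Phi$ be an analytic embedding of $\Omega$ into its interior with $L<1$. There is a compactly supported radial kernel, depending only on $d$ and $L$, such that for quasi-uniform centers and large $N$
\[
\norm{\cK-\cK_X}\asymp\norm{\cK-P_X\cK}\asymp N^{-1/(2d)}\sqrt{\log N}.
\]
No admissible kernel gives a smaller order.
\end{corollary}

\begin{proof}
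Take $s(r)=A\log(er)$ with $A\ge1$ satisfying \eqref{eq:A}. Apply Lemma~\ref{lem:kernel}, Theorem~\ref{thm:exact} and Theorem~\ref{thm:lower}.
\end{proof}

\subsection{Spectral Convergence}

The spectral theorem in \cite[Theorem 4.2]{W} assumes that $\cK$ is compact and self-adjoint. For the present kernels compactness has been proved, and self-adjointness is not needed.

\begin{corollary}[Convergence of Spectral Projections]\label{cor:spectral}
Assume all the hypotheses of Theorem~\ref{thm:exact}, with $\Phi(\Omega)$ in the interior of $\Omega$ and quasi-uniform centers. Let $D$ be a closed disc that does not contain $0$ and whose boundary avoids the spectrum of $\cK$. For small $h_X$, the Riesz projections $\Pi$ and $\Pi_X$ of $\cK$ and $\cK_X$ for $D$ satisfy
\[
\norm{\Pi-\Pi_X}\le C\sqrt{h_X\,s(1/h_X)} .
\]
The two operators then have the same number of eigenvalues in $D$, counted with algebraic multiplicity.
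\end{corollary}

\begin{proof}
By a Neumann series, the resolvents differ by $O(\norm{\cK-\cK_X})$ uniformly on $\partial D$. Integrate over $\partial D$. Projections at distance less than $1$ have equal rank.
\end{proof}

\section{Examples and Applications}\label{sec:examples}

\paragraph{A flow with a repelling point.}
Experiment 2 of \cite{W} concerns operator-norm convergence for $\dot x=\sin(2\pi x)$ on $[0,1]$. Here $\Phi_t'(0)=e^{2\pi t}>1$ for $t>0$. By Proposition~\ref{prop:contraction}, there is no admissible kernel for which finite-rank operators converge in norm to this Koopman operator.

\paragraph{A flow with slowly converging eigenspaces.}
For $\dot x=e^{-x}-1$ on $[-1,1]$, the flow is $\Phi_t(x)=\log(1+e^{-t}(e^x-1))$. For $t>0$ it maps the interval into its interior and has $0<\Phi_t'<1$, so Corollary~\ref{cor:optimal} applies. The functions $1$ and $E-1$ are eigenfunctions, with eigenvalues $1$ and $e^{-t}$. The sum of the two corresponding Riesz projections therefore fixes $E$, while its approximation has range in $V_X$. By \eqref{eq:Elower}, the order in Corollary~\ref{cor:spectral} is attained for this sum.

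\paragraph{Choosing the kernel.}
The profile $s(r)=r^\theta$, $0<\theta<1$, gives a Gevrey kernel that satisfies \eqref{eq:A} for every $L<1$. Its exact rate in Theorem~\ref{thm:exact} is $N^{-(1-\theta)/(2d)}$, which deteriorates as the kernel becomes smoother. The profile $s(r)=\log(er)\log\log(e^er)$ also serves for every $L<1$, and it misses the optimal order only by a factor $\sqrt{\log\log N}$.

For both profiles $\gamma$ is arbitrary. So when $\Phi(\Omega)$ lies in the interior, the operator $\cK P_X$, which has rank at most $N$, converges to $\cK$ faster than any power of $N$. For these kernels the slow rate thus comes from requiring the range to lie in $V_X$, and not from the rank.

\section{Conclusion}\label{sec:conclusion}

For analytic embeddings of a convex domain into its interior, with admissible kernels and quasi-uniform centers, the question raised by \eqref{eq:claim} has the following answer.
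\begin{enumerate}
\item Some kernel makes kernel EDMD converge in operator norm if and only if $\max\norm{D\Phi}<1$.
\item In that case the best order is $N^{-1/(2d)}\sqrt{\log N}$.
\item This order is attained by a compactly supported kernel with $\log(1/\rho(\xi))\sim A\log^2|\xi|$. Sobolev kernels and quasi-analytic kernels give no convergence.
\end{enumerate}

\subsection{Future Directions}

\begin{itemize}
\item \textbf{Graded centers.} Theorem~\ref{thm:lower} holds for arbitrary centers, but in terms of their separation. We have not determined the best rate in $N$ when the centers cluster near the boundary.
\item \textbf{Other kernels.} Our lower bound concerns a fixed admissible kernel. Kernels adapted to the domain, or varying with $N$, are not covered.
\item \textbf{Less regular data.} The upper bound uses convexity of $\Omega$, and both bounds use analyticity of $\Phi$. It is open whether the same rate holds on Lipschitz domains and for suitable non-analytic maps.
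\end{itemize}

\end{document}
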